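# Sharp Asymptotics of the Linear Filter for Noise Free Systems with Non-Gaussian Initial Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the optimal filter of a noise free, time-varying linear system with a Kalman–Bucy filter started from a positive definite covariance. The two merge almost surely in Wasserstein distance, for every square integrable initial law with a density, if and only if the Kalman–Bucy covariance is bounded and the error dynamics is asymptotically stable. For uniformly detectable systems with bounded coefficients, we then treat every square integrable initial law. The time integral of the squared Wasserstein distance is finite exactly when the initial state comes from the part of the law that is absolutely continuous modulo the stable subspace. Otherwise it grows, up to constants, like the logarithm of a smoothed density of the law at the initial state. For constant coefficients, its time average vanishes almost surely exactly when the law of the unstable component charges no set of less than full Hausdorff dimension.

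*Keywords:* Kalman–Bucy filter; deterministic signal; Wasserstein distance; singular initial law.

## 1. Introduction

The Kalman–Bucy filter is optimal for a linear system only when the initial state is Gaussian. For other initial laws, one asks whether it becomes optimal in the long run. Ocone and Pardoux [14] showed that it does for constant coefficients, under detectability and stabilizability. Wasserstein estimates appear in [5]. Recently, Nguyen and Park [12] obtained exponential convergence in total variation and Wasserstein distance for detectable systems with constant coefficients and non-degenerate system noise, under a tail condition on the initial law.

Without system noise, nothing smooths the initial law, and less is known. Ni and Zhang [13] proved stability of the Riccati equation under uniform complete observability. Exact conditions for stability of the Kalman filter of an unstabilizable time-invariant system are in [15]. Sowers and Makowski [18] studied the mean square gap between the optimal and linear estimates in discrete time.

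Two results are closest to ours. Reddy, Apte and Vadlamani [16, Theorem 4.1] assume bounded coefficients, uniform complete observability, and a square integrable initial state with an independent non-degenerate Gaussian summand. They prove that, almost surely, the means of the two filters merge and the laws merge weakly. Van Handel [19, Section 3.3] assumes constant coefficients and observability. He proves almost sure merging in the bounded Lipschitz metric whenever one observation law is absolutely continuous with respect to the other.

We go beyond these results in three ways. Initial laws are square integrable unless stated otherwise.

(a) We characterise the *systems* for which every initial law with a density gives almost sure Wasserstein merging (Theorem 4.1). The condition is strictly weaker than uniform detectability. Under the system hypotheses of [16], merging holds in every $p$-Wasserstein distance, with no Gaussian summand and no moment assumption.

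(b) For *every initial law*, singular or not, we describe the almost sure growth of the accumulated error. For the observed part of the mean, we decide when this error is finite and give its exact asymptotics when it is not, for any continuous coefficients (Theorem 3.3). For the Wasserstein distance we do the same up to constants, under uniform detectability with bounded coefficients (Theorem 5.2). For constant coefficients the average error is comparable to a dimension deficit of the initial law (Corollary 5.4).

(c) Under the same detectability assumption, the merging and growth results extend to bounded system noise of any rank (Theorem 6.1).

For singular laws our results concern the accumulated error. We do not characterise the singular laws for which the instantaneous error tends to zero.

Several ideas come from earlier work. The link between likelihood ratios and the accumulated error of the observed mean is classical [4, 8]. Analogous square functions of singular measures are studied in [7]. Dimension is related to mean square estimation error in the scalar Gaussian channel in [20]. Our maximal inequality adapts the comparison of Brownian and non-tangential maximal functions in [3]. Our coupling adapts the drift coupling used by Lehec [9], and we combine it with the Lyapunov function used in [13, 16].

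Section 2 fixes the model. Section 3 studies the conditional mean. Sections 4 and 5 treat absolutely continuous and arbitrary initial conditions respectively, and Section 6 adds system noise.

## 2. Problem Setup

Let $A_t\in\mathbb R^{m\times m}$ and $C_t\in\mathbb R^{n\times m}$ be continuous in $t\ge0$, and let $\dot\Phi_t=A_t\Phi_t$, $\Phi_0=\mathbb I$. The signal and the observation are
$$x_t=\Phi_tx_0,\qquad y_t=\int_0^tC_sx_s\,ds+W_t,\tag{1}$$
where $W$ is a standard Brownian motion independent of $x_0$. A continuous observation covariance $R_t>0$ reduces to (1) on replacing $C_t$ by $R_t^{-1/2}C_t$.

The law $\mu$ of $x_0$ has a finite second moment unless stated otherwise. We write $\mathcal Y_t=\sigma(y_s:s\le t)$, and $\pi_t$ for the law of $x_t$ given $\mathcal Y_t$.

Fix any $\gamma=\mathcal N(\bar m,\bar P)$ with $\bar P>0$. The Kalman–Bucy filter is $\bar\pi_t=\mathcal N(X_t,P_t)$, where
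$$dX_t=A_tX_tdt+P_tC_t^\top(dy_t-C_tX_tdt),\qquad \dot P_t=A_tP_t+P_tA_t^\top-P_tC_t^\top C_tP_t,$$
and $(X_0,P_0)=(\bar m,\bar P)$. Its error dynamics is $\dot\Psi_t=(A_t-P_tC_t^\top C_t)\Psi_t$, $\Psi_0=\mathbb I$. With $\mathcal W_p$ the $p$-Wasserstein distance, the errors we study are
$$\delta_t=\mathbb E[x_t|\mathcal Y_t]-X_t,\quad u_t=C_t\delta_t,\quad I_T=\int_0^T|u_t|^2dt,\quad J_T=\int_0^T\mathcal W_2^2(\pi_t,\bar\pi_t)\,dt.$$
Note that $|\delta_t|\le\mathcal W_2(\pi_t,\bar\pi_t)$.

It is convenient to estimate $x_0$ in place of $x_t$. Put
$$M_t=\int_0^t\Phi_s^\top C_s^\top C_s\Phi_sds,\qquad \Sigma_t=(\bar P^{-1}+M_t)^{-1},\qquad a_t=\Sigma_t\Big(\bar P^{-1}\bar m+\int_0^t\Phi_s^\top C_s^\top dy_s\Big).$$
Differentiation shows that
$$X_t=\Phi_ta_t,\qquad P_t=\Phi_t\Sigma_t\Phi_t^\top,\qquad\Psi_t=\Phi_t\Sigma_t\bar P^{-1}.\tag{2}$$
Let $|x|_t^2=x^\top\Sigma_t^{-1}x$ and $E_t=\{x:|x|_t<1\}$. These ellipsoids decrease with $t$, and $|\Phi_tx|\le\|P_t\|^{1/2}|x|_t$. Substituting (1) into $a_t$ gives
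$$|x_0-a_t|_t\le|x_0-\bar m|_0+|\zeta_t|,\qquad \zeta_t=\Sigma_t^{1/2}\int_0^t\Phi_s^\top C_s^\top dW_s.\tag{3}$$
The process $\zeta$ is independent of $x_0$, and $\zeta_t$ is centred Gaussian with covariance at most $\mathbb I$.

**Definition 2.1.** Let $V=\{v:\int_0^\infty|C_t\Phi_tv|^2dt<\infty\}$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. Choose a Lebesgue null Borel set $N\subset V^\perp$ outside which the law of $\Pi x_0$ is absolutely continuous. If $V^\perp=\{0\}$, take $N=\emptyset$. Set
$$\Omega_{ac}=\{\Pi x_0\notin N\},\qquad\Omega_s=\{\Pi x_0\in N\}.$$
The *smoothed density* of $\mu$ is $\rho_t=g_t*\mu$, where $g_t$ is the density of $\mathcal N(0,\Sigma_t)$.

Up to null sets, these events do not depend on the choice of $N$. If $\mu$ has a density, then $\mathbb P(\Omega_{ac})=1$.

The decreasing limit $\Sigma_\infty$ of $\Sigma_t$ has range $V$. Indeed, $\Sigma_\infty\le\Sigma_t$ gives $|\Sigma_\infty w|_t^2\le w^\top\Sigma_\infty w$, so the range lies in $V$. Conversely, if $v\in V$ and $\Sigma_\infty w=0$, then $|v^\top w|^2\le|v|_t^2\,w^\top\Sigma_tw\to0$.

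The next two assumptions are in force only where they are named.

**Assumption 2.2.** $\sup_t\|P_t\|<\infty$, and $\Psi_t\to0$ as $t\to\infty$.

**Assumption 2.3** (uniform detectability). $A_t$ and $C_t$ are bounded, and there is $c_0$ such that, for all $0\le s\le T$ and all $C^1$ paths $z$,
$$\int_s^T|z_t|^2dt\le c_0\Big(|z_s|^2+\int_s^T\big(|\dot z_t-A_tz_t|^2+|C_tz_t|^2\big)dt\Big).\tag{4}$$

Under Assumption 2.3, $V$ is the stable subspace $\{v:\int_0^\infty|\Phi_tv|^2dt<\infty\}$.

**Lemma 2.4.** *Let $A_t,C_t$ be bounded. Assumption 2.3 holds in each of the following cases.*

(i) *There are $\ell,\varepsilon>0$ with $\int_{t-\ell}^t|C_r\Phi_r\Phi_t^{-1}v|^2dr\ge\varepsilon|v|^2$ for all $v$ and $t\ge\ell$. This covers uniform complete observability.*

(ii) *$A_t-H_tC_t$ is uniformly exponentially stable for some bounded continuous $H_t$. This covers detectable constant pairs.*

*Moreover, Assumption 2.3 implies Assumption 2.2.*

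*Proof.* Put $w=\dot z-Az$. In case (i), for $t\ge s+\ell$, variation of constants backwards from $t$ gives $|z_t|^2\le c\int_{t-\ell}^t(|Cz|^2+|w|^2)$. For $t\le s+\ell$, the forward formula gives $|z_t|^2\le c(|z_s|^2+\int_s^t|w|^2)$. Integrating in $t$ proves (4). In case (ii), write $\dot z=(A-HC)z+HCz+w$ and use Young's convolution inequality.

Now assume (4). Integrating $\frac d{dt}|z|^2=2z^\top(Az+w)$ yields
$$|z_T|^2\le c\Big(|z_0|^2+\int_0^T(|w|^2+|Cz|^2)\,dt\Big).\tag{5}$$
With $z_t=\Phi_tx$, this gives $|\Phi_Tx|^2\le c'|x|_T^2$, so $\|P_T\|\le c'$. With $z_t=\Psi_tv$, we have $|C_tz_t|^2=-v^\top\bar P^{-1}\dot\Sigma_t\bar P^{-1}v$, which is integrable, and $w=-PC^\top Cz$. By (4), $z$ and $\dot z$ are square integrable, so $z_t\to0$. ∎

We finish with standard filtering formulas; see [10, Chapters 7–10]. Let $\mathbb Q$ be the law of $(x_0,y)$ when $x_0\sim\gamma$. Under $\mathbb Q$, the law of $x_0$ given $\mathcal Y_t$ is $\gamma_t=\mathcal N(a_t,\Sigma_t)$. Under the true measure $\mathbb P$ it is
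$$\mu_t(dx)=\frac1{L_t}\frac{g_t(x-a_t)}{g_0(x-\bar m)}\,\mu(dx),\qquad L_t=\frac{d\mathbb P}{d\mathbb Q}\Big|_{\mathcal Y_t}.\tag{6}$$
The innovation $\nu_t=y_t-\int_0^tC_s\mathbb E[x_s|\mathcal Y_s]ds$ is a $\mathcal Y_t$-Brownian motion under $\mathbb P$, and
$$da_t=\Sigma_t\Phi_t^\top C_t^\top(d\nu_t+u_tdt),\qquad\log L_t=\int_0^tu_s^\top d\nu_s+\tfrac12I_t.\tag{7}$$
The convergence theorem and the strong law for continuous martingales give, $\mathbb P$-almost surely,
$$\log L_t\text{ has a finite limit on }\{I_\infty<\infty\},\qquad\log L_t\sim\tfrac12I_t\text{ on }\{I_\infty=\infty\}.\tag{8}$$

For $f\in L^1(\mu)$, the $\mathbb Q$-martingale $L_t\mu_t(f)$ is continuous. This is clear if $f$ has compact support, and follows in general from truncation and Doob's inequality.

The two observation laws are equivalent on finite horizons, but may be singular on $\mathcal Y_\infty$. We therefore transfer limit statements between them along rational times, using Borel functions of the observation path. Continuity then extends the statements to all times.

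Below, $K$ denotes an almost surely finite random variable that does not depend on $t$ and may change between occurrences.

## 3. Asymptotic properties of the conditional mean

This section uses neither Assumption 2.2 nor Assumption 2.3.

### 3.1. Decomposition of the observation law

**Lemma 3.1.** (i) *On an extension of the probability space there is $x'$ with $x'-x_0\in V$, and there is $Z\in L^1(\mathbb Q)$, such that for bounded measurable $F$,*
$$\mathbb E[\mathbf 1_{\Omega_{ac}}F(x',y)]=\mathbb E^{\mathbb Q}[Z\,F(x_0,y)].$$
*In particular, a $\mathbb Q$-almost sure property of $y$ holds $\mathbb P$-almost surely on $\Omega_{ac}$.*

(ii) *$\Omega_{ac}=\{I_\infty<\infty\}$ up to a $\mathbb P$-null set.*

*Proof.* Let $x'=\Pi x_0+(\mathbb I-\Pi)\chi$, with $\chi$ an independent standard Gaussian vector. The law of $x'$ restricted to $\Omega_{ac}$ is absolutely continuous.

Let $\mathbb P_x$ be the law of $y$ given $x_0=x$. By the Cameron–Martin theorem, $\mathbb P_x$ and $\mathbb P_{x+v}$ are equivalent on $\mathcal Y_\infty$ for $v\in V$. If $\mathbb Q(B)=0$, the sections of $B$ satisfy $\mathbb P_x(B_x)=0$ for Lebesgue almost every $x$. Hence, almost surely on $\Omega_{ac}$, we have $\mathbb P_{x'}(B_{x'})=0$ and so $\mathbb P_{x_0}(B_{x'})=0$. The Radon–Nikodym theorem gives (i).

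The positive $\mathbb Q$-martingale $L$ has bounded paths. By (i) and (8), $I_\infty<\infty$ almost surely on $\Omega_{ac}$.

For the converse, note that $\Pi\Sigma_\infty=0$, and choose $t_k\to\infty$ with $\sum_k\|\Pi\Sigma_{t_k}^{1/2}\|<\infty$. By (3), $\Pi a_{t_k}\to\Pi x_0$ almost surely under both measures. Thus the event $B=\{\Pi a_{t_k}\text{ converges to a point of }N\}\in\mathcal Y_\infty$ is $\mathbb Q$-null and equals $\Omega_s$ up to a $\mathbb P$-null set.

The inequality $\mathbb P(B'\cap\{\sup_tL_t\le r\})\le r\,\mathbb Q(B')$ holds for $B'\in\bigcup_t\mathcal Y_t$. It extends to $\mathcal Y_\infty$ by the monotone class theorem. Hence $L$ is almost surely unbounded on $\Omega_s$, and (8) gives $I_\infty=\infty$ there. ∎

### 3.2. A maximal inequality

The next lemma bounds the spread of $\mu_t$ at all times simultaneously. Define
$$U_t=(\det\Sigma_t)^{-1/2}\int e^{-|x-a_t|_t^2/4}\mu(dx),\qquad q_t=\int|x-a_t|_t^2\,\mu_t(dx),$$
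and $G_t=\{x:|x-a_t|_t>2|x-\bar m|_0\}$.

**Lemma 3.2.** *$\mathbb P$-almost surely, for all $t\ge0$,*
$$U_t\le KL_t(1+I_t)^2,\tag{9}$$
$$\int_{G_t}e^{|x-a_t|_t^2/8}\mu_t(dx)\le K(1+I_t)^2,\tag{10}$$
$$q_t\le K+16\log(1+I_t).\tag{11}$$

*Proof.* Consider the lower semicontinuous function
$$\mu^*(z)=\sup_{t\ge0}\ \sup_{k=1,2,\dots}2^{-k}\frac{\mu(z+kE_t)}{\operatorname{vol}(kE_t)},$$
and let $O_\lambda=\{\mu^*>\lambda\}$. If $s\le t$ and $z+kE_t$ meets $z'+kE_s$, then $z+kE_t\subset z'+3kE_s$. The Vitali argument, which selects disjoint sets from a finite cover in decreasing order of size, therefore applies for each fixed $k$. Summing over $k$ gives
$$\operatorname{vol}(O_\lambda)\le\sum_k\frac{3^m}{2^k\lambda}=\frac{3^m}\lambda.$$

For $z\in a_t+E_t$ we have $a_t+kE_t\subset z+(k+1)E_t$. Splitting the integral $U_t$ into shells, we get
$$U_t\le(\det\Sigma_t)^{-1/2}\sum_{k\ge1}e^{-(k-1)^2/4}\mu\big(z+(k+1)E_t\big)\le c_m\,\mu^*(z),$$
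where $c_m$ depends only on $m$. So $U_t>c_m\lambda$ forces $a_t+E_t\subset O_\lambda$, and hence $\gamma_t(O_\lambda)\ge\gamma_t(a_t+E_t)$. The last number is positive and depends only on $m$.

The process $\gamma_t(O_\lambda)$ is a $\mathbb Q$-martingale with mean $\gamma(O_\lambda)\le3^m\|g_0\|_\infty/\lambda$. Doob's inequality now gives
$$\mathbb Q\big(\sup_tU_t\ge\lambda\big)\le c/\lambda\qquad(\lambda>0).$$

To pass to $\mathbb P$, fix $\lambda$. For $j\in\mathbb Z$, let $\tau_j$ be the first time at which $L_t\le e^{j+1}$ and $U_t\ge\lambda(1+|j|)^2e^j$. Then, for every $T$,
$$\mathbb P(\tau_j\le T)=\mathbb E^{\mathbb Q}[L_{\tau_j};\tau_j\le T]\le\frac{ec}{\lambda(1+|j|)^2}.$$
Outside an event of probability $O(1/\lambda)$, all the $\tau_j$ are infinite. In that case $U_t\le\lambda L_t(2+|\log L_t|)^2$ for all $t$. Since $|\log L_t|\le K(1+I_t)$ by (8), letting $\lambda\to\infty$ proves (9).

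On $G_t$,
$$\frac{g_t(x-a_t)}{g_0(x-\bar m)}\le\Big(\frac{\det\bar P}{\det\Sigma_t}\Big)^{1/2}e^{-3|x-a_t|_t^2/8}.$$
So (6) and (9) imply (10). By Jensen's inequality, the contribution of $G_t$ to $q_t$ is at most $8\log(1+K(1+I_t)^2)$. The complement contributes at most $4\mathbb E[|x_0-\bar m|_0^2\,|\,\mathcal Y_t]\le K$. This proves (11). ∎

### 3.3. Almost sure growth of the accumulated error

**Theorem 3.3.** *For any continuous $A_t,C_t$ and any square integrable $\mu$, the following holds almost surely. On $\Omega_{ac}$, both $I_T$ and $\log\rho_T(x_0)$ are bounded in $T$. On $\Omega_s$, both tend to infinity, and*
$$\int_0^T\big|C_t\big(\mathbb E[x_t|\mathcal Y_t]-X_t\big)\big|^2dt\ \sim\ 2\log\rho_T(x_0).$$

*Proof.* Write $D_t=\log\rho_t(x_0)$. The inequality $|x-x_0|_t^2\ge\frac12|x-a_t|_t^2-|x_0-a_t|_t^2$ gives
$$D_t\le\log U_t+\tfrac12|x_0-a_t|_t^2.$$
For a lower bound, (6) gives
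$$\rho_t(x_0)=L_t\int\frac{g_t(x-x_0)}{g_t(x-a_t)}\,g_0(x-\bar m)\,\mu_t(dx).$$
By Jensen's inequality and $|x-x_0|_t^2\le2|x-a_t|_t^2+2|x_0-a_t|_t^2$,
$$D_t\ge\log L_t-\tfrac12q_t-|x_0-a_t|_t^2-K.$$
Together with (3) and Lemma 3.2, these bounds give, almost surely for all $t$,
$$|D_t-\log L_t|\le K+8\log(1+I_t)+2|\zeta_t|^2.\tag{12}$$

The term $|\zeta_t|^2$ may exceed $I_t$ at exceptional times. To remove it, condition on $x_0=x$. Then $D$ is a deterministic continuous function, and the law of $\zeta$ is unchanged. For $\mu$-almost every $x$, statements (8) and (12) and Lemma 3.1(ii) still hold almost surely.

If $\Pi x\notin N$, then $I_\infty<\infty$ and $|D_t|\le K+2|\zeta_t|^2$. The right side is bounded in probability, so the deterministic function $D$ is bounded.

If $\Pi x\in N$, then $I_t\to\infty$ and
$$|D_t-\tfrac12I_t|\le o(I_t)+2|\zeta_t|^2.\tag{13}$$
As $\zeta_t$ is bounded in probability, $D_t\to\infty$. For integers $k>D_0$, let $s_k$ and $t_k$ be the first and last times at which $D=k$. These times are deterministic and tend to infinity. Since
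$$\sum_kk^{-2}\,\mathbb E\big(|\zeta_{s_k}|^4+|\zeta_{t_k}|^4\big)<\infty,$$
where the sum runs over large $k$, we have $|\zeta_{s_k}|^2+|\zeta_{t_k}|^2=o(k)$ almost surely. By (13), $I_{s_k}\sim2k\sim I_{t_k}$.

Finally, $k\le D_T<k+1$ implies $s_k\le T\le t_{k+1}$. Monotonicity of $I$ gives $I_T\sim2D_T$. ∎

## 4. Linear filter with absolutely continuous initial condition

Let $\mathcal C$ be the class of laws whose density with respect to $\gamma$ is continuous with values in $[\frac12,\frac32]$.

**Theorem 4.1.** (a) *Suppose Assumption 2.2 holds and $\mu$ has a finite moment of order $p\in[2,\infty)$. Then*
$$\mathcal W_p(\pi_t,\bar\pi_t)\to0\quad\text{almost surely on }\Omega_{ac}.$$
*If also $M_{t_0}>0$ for some $t_0$, this holds for all $p<\infty$ with no moment assumption on $\mu$.*

(b) *Conversely, if $\delta_t\to0$ in probability for every $\mu\in\mathcal C$, then Assumption 2.2 holds.*

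(c) *Let $r_t>0$ be deterministic. If $\delta_t/r_t$ is bounded in probability as $t\to\infty$ for every $\mu\in\mathcal C$, then $\|P_t\|^{1/2}=O(r_t)$.*

**Remark 4.2.** By Lemma 2.4, part (a) contains [16, Theorem 4.1], since $\mathcal W_2$ controls both the means and bounded uniformly continuous test functions. It also covers singular laws whose projection on $V^\perp$ has a density.

Assumption 2.2 is strictly weaker than Assumption 2.3, as the scalar system $A=0$, $C_t=(1+t)^{-1/2}$ shows.

For $A=C=1$ we have $P_t\to2$. By (c), every proposed rate $r_t\to0$ then fails for some law in $\mathcal C$. Thus the exponential convergence of [12] does not survive the removal of system noise.

*Proof.* (a) We first show that $\Phi_tv\to0$ for $v\in V$. Since $0\le\Sigma_t-\Sigma_\infty\le\Sigma_t$,
$$\|\Phi_t\Sigma_\infty\|\le\|\Psi_t\bar P\|+\|P_t\|^{1/2}\|\Sigma_t-\Sigma_\infty\|^{1/2}\to0,$$
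and $V$ is the range of $\Sigma_\infty$.

Next we compare characteristic functions. Fix $\lambda\in\mathbb R^m$ and put
$$\phi_t(x)=e^{i\lambda^\top\Phi_t(x-a_t)}-e^{-\lambda^\top P_t\lambda/2}.$$
We claim that, for every $Z\in L^1(\mathbb Q)$,
$$\mathbb E^{\mathbb Q}[Z\phi_t(x_0)|\mathcal Y_t]\to0\quad\mathbb Q\text{-almost surely, along rational }t.\tag{14}$$
Suppose $Z=\mathbf 1_Be^{i\xi^\top x_0}$ with $B\in\mathcal Y_s$. For $t\ge s$, the modulus of the left side is at most
$$\Big|e^{-\frac12(\xi+\Phi_t^\top\lambda)^\top\Sigma_t(\xi+\Phi_t^\top\lambda)}-e^{-\frac12(\xi^\top\Sigma_t\xi+\lambda^\top P_t\lambda)}\Big|\le|\lambda^\top\Psi_t\bar P\xi|\to0.$$
Such variables span a dense subspace of $L^1(\mathbb Q)$, by uniqueness of Fourier transforms and the monotone class theorem. Since $|\phi_t|\le2$, Doob's maximal inequality shows that the set of $Z$ satisfying (14) is closed in $L^1(\mathbb Q)$. This proves the claim.

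Take $Z$ and $x'$ from Lemma 3.1. On $\Omega_{ac}$, $L_t$ has a positive limit. So, almost surely on that event,
$$\mathbb E[\mathbf 1_{\Omega_{ac}}\phi_t(x')|\mathcal Y_t]=L_t^{-1}\mathbb E^{\mathbb Q}[Z\phi_t(x_0)|\mathcal Y_t]\to0.$$
We replace $x'$ by $x_0$ using the dominated convergence argument of [2]. For $t\ge r$,
$$|\phi_t(x_0)-\mathbf 1_{\Omega_{ac}}\phi_t(x')|\le Y_r:=2\cdot\mathbf 1_{\Omega_s}+\min\Big(2,\ |\lambda|\sup_{s\ge r}|\Phi_s(x_0-x')|\Big).$$
As $t\to\infty$, $\mathbb E[Y_r|\mathcal Y_t]\to\mathbb E[Y_r|\mathcal Y_\infty]$. As $r\to\infty$, this limit decreases to $2\cdot\mathbf 1_{\Omega_s}$, because $x_0-x'\in V$ and $\Omega_s=\{I_\infty=\infty\}$ almost surely. Hence
$$\mu_t(\phi_t)\to0\quad\text{almost surely on }\Omega_{ac},\tag{15}$$
simultaneously for all rational $\lambda$.

We also need uniform integrability. On $\Omega_{ac}$, (10) gives
$$\int_{|x-a_t|_t>r}|x-a_t|_t^p\,\mu_t(dx)\le K\sup_{s>r}s^pe^{-s^2/8}+2^p\,\mathbb E\big[|x_0-\bar m|_0^p\mathbf 1_{\{|x_0-\bar m|_0>r/2\}}\,\big|\,\mathcal Y_t\big].$$
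The supremum over $t$ of the last term decreases in $r$. It tends to zero in probability by Doob's inequality, and therefore almost surely.

Let $\pi_t^\circ$ be $\pi_t$ translated by $-X_t$. Since $|\Phi_tx|\le\|P_t\|^{1/2}|x|_t$, the family $(\pi_t^\circ)$ has uniformly integrable $p$-th moments, and so is relatively compact for $\mathcal W_p$. Every sequence $t_k\to\infty$ thus has a subsequence along which $\pi_{t_k}^\circ$ converges in $\mathcal W_p$ and $P_{t_k}$ converges to some $P$. By (15), the limit law is $\mathcal N(0,P)$. This proves $\mathcal W_p(\pi_t,\bar\pi_t)\to0$.

Now let $M_{t_0}>0$ and let $\mu$ be arbitrary. Formula (6) remains valid, and its density is proportional to $\exp(-\frac12x^\top M_{t_0}x+\text{a linear term})$. So $\mu_{t_0}$ is equivalent to $\mu$ and has all moments. Condition on $\mathcal Y_{t_0}$ and restart the system from $\pi_{t_0}$ and $\bar\pi_{t_0}$. Assumption 2.2 persists and $V$ becomes $\Phi_{t_0}V$. The event $\Omega_{ac}$ is unchanged, because equivalent measures have the same null sets and $\Phi_{t_0}$ induces an isomorphism of the quotient spaces. The case already proved applies.

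(b), (c) For bounded continuous complex valued $f$, put
$$\Gamma_tf=\int f(x)\,\Phi_t(x-a_t)\,\gamma_t(dx).$$
Then $\Gamma_t1=0$ and $|\Gamma_tf|\le\|f\|_\infty(\operatorname{tr}P_t)^{1/2}$. For $f_\xi(x)=e^{i\xi^\top x}$, the quantity
$$|\Gamma_tf_\xi|=|\Phi_t\Sigma_t\xi|\,e^{-\xi^\top\Sigma_t\xi/2}\tag{16}$$
is deterministic.

For real $f$ and small $\varepsilon>0$, the law $\mu=(1+\varepsilon(f-\gamma(f)))\gamma$ lies in $\mathcal C$. For this law, $\varepsilon\Gamma_tf=L_t\delta_t$, $L_t\le\frac32$ and $\mathbb Q\le2\mathbb P$. So the hypotheses on $\delta_t$ in (b) and (c) pass to $\Gamma_tf$ under $\mathbb Q$, for every $f$.

For (c), take any $t_k\to\infty$. The maps $r_{t_k}^{-1}\Gamma_{t_k}$ are continuous and linear from the Banach space $C_b(\mathbb R^m)$ to $L^0(\mathbb Q)$, with the topology of convergence in probability. They are pointwise bounded. By the Banach–Steinhaus theorem for maps into a topological vector space [17, Theorem 2.6], they are equicontinuous. Hence $\{r_{t_k}^{-1}\Gamma_{t_k}f:k\ge1,\ \|f\|_\infty\le1\}$ is bounded in probability. The maximum of (16) over $\xi^\top\Sigma_t\xi=1$ is $e^{-1/2}\|P_t\|^{1/2}$. So $\|P_{t_k}\|^{1/2}/r_{t_k}$ is bounded, which proves (c).

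For (b), part (c) with $r_t=1$ bounds $P_t$. Also (16) tends to zero for each $\xi$, while $\xi^\top\Sigma_t\xi$ is bounded. Hence $\Phi_t\Sigma_t\to0$, and $\Psi_t\to0$ by (2). ∎

## 5. Linear filter with arbitrary initial condition

### 5.1. Growth of the accumulated Wasserstein error

Under uniform detectability, the error in the observed mean controls the error in the whole law.

**Lemma 5.1.** *Under Assumption 2.3 there is $\kappa$, depending only on $\bar P$ and the constants in that assumption, such that for bounded $\mathcal Y_t$-stopping times $\sigma\le\tau$,*
$$\mathbb E[J_\tau-J_\sigma|\mathcal Y_\sigma]\le\kappa\,\mathbb E[q_\tau+m+I_\tau-I_\sigma|\mathcal Y_\sigma].$$

*Proof.* The martingale $H_t=\int_0^t\Sigma_s\Phi_s^\top C_s^\top d\nu_s$ has quadratic variation $\bar P-\Sigma_t$. So $\exp(i\lambda^\top H_t-\frac12\lambda^\top\Sigma_t\lambda)$ is a bounded martingale for each $\lambda$. With $\chi$ an independent standard Gaussian vector, define for $t\le\tau$
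$$\eta_t=a_t+H_\tau-H_t+\Sigma_\tau^{1/2}\chi,\qquad e_t=x_0-\eta_t,\qquad z_t=\Phi_te_t.$$
By optional stopping, on $\{t<\tau\}$,
$$\mathbb E[e^{i\lambda^\top\eta_t}|\mathcal Y_t]=e^{i\lambda^\top a_t-\lambda^\top\Sigma_t\lambda/2}.$$
On this event, therefore, $(x_t,\Phi_t\eta_t)$ is conditionally a coupling of $\pi_t$ and $\bar\pi_t$, and
$$\mathcal W_2^2(\pi_t,\bar\pi_t)\le\mathbb E[|z_t|^2|\mathcal Y_t],\qquad\mathbb E[C_tz_t|\mathcal Y_t]=u_t.\tag{17}$$

By (7), the paths of $e$ are $C^1$, with $\dot e_t=-\Sigma_t\Phi_t^\top C_t^\top u_t$. Differentiating $|e_t|_t^2$ gives
$$|e_\sigma|_\sigma^2+\int_\sigma^\tau|C_tz_t|^2dt=|e_\tau|_\tau^2+2\int_\sigma^\tau u_t^\top C_tz_t\,dt.$$
All terms are integrable, since $\tau$ is bounded and $x_0$ is square integrable. We have $\mathbb E[|e_\tau|_\tau^2|\mathcal Y_\tau]=q_\tau+m$. Also $B\cap\{\sigma\le t<\tau\}\in\mathcal Y_t$ for $B\in\mathcal Y_\sigma$, so (17) may be used under the time integral. Hence
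$$\mathbb E\Big[|e_\sigma|_\sigma^2+\int_\sigma^\tau|C_tz_t|^2dt\,\Big|\,\mathcal Y_\sigma\Big]=\mathbb E\big[q_\tau+m+2(I_\tau-I_\sigma)\,\big|\,\mathcal Y_\sigma\big].\tag{18}$$

Finally, $\dot z_t-A_tz_t=-P_tC_t^\top u_t$ and $|z_\sigma|^2\le\|P_\sigma\||e_\sigma|_\sigma^2$. The matrices $P_t$ are bounded by Lemma 2.4. Applying (4) to each path gives
$$\int_\sigma^\tau|z_t|^2dt\le c\Big(|e_\sigma|_\sigma^2+\int_\sigma^\tau|C_tz_t|^2dt+I_\tau-I_\sigma\Big).$$
Take conditional expectations and use (17) and (18). ∎

**Theorem 5.2.** *Suppose Assumption 2.3 holds. There are $0<c_1\le c_2<\infty$, depending only on $\bar P$ and the constants in that assumption, such that the following holds almost surely for every square integrable $\mu$.*

(a) *On $\Omega_{ac}$,*
$$\mathcal W_2(\pi_t,\bar\pi_t)\to0\qquad\text{and}\qquad\int_0^\infty\mathcal W_2^2(\pi_t,\bar\pi_t)\,dt<\infty.$$

(b) *On $\Omega_s$, $\rho_T(x_0)\to\infty$ and, for all sufficiently large $T$,*
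$$c_1\log\rho_T(x_0)\le\int_0^T|\delta_t|^2dt\le\int_0^T\mathcal W_2^2(\pi_t,\bar\pi_t)\,dt\le c_2\log\rho_T(x_0).$$

**Remark 5.3.** In particular, $J_\infty<\infty$ almost surely if and only if the law of $\Pi x_0$ is absolutely continuous. For $\mu=\mathcal N(\bar m+v,\bar P)$ we have $\mathcal W_2(\pi_t,\bar\pi_t)=|\Psi_tv|$. So (a) extends the square integrability of $\Psi$, proved in [16, Theorem 3.4], to the largest possible class of square integrable initial laws.

*Proof.* The convergence in (a) follows from Lemma 2.4 and Theorem 4.1. The lower bound in (b) follows from Theorem 3.3 and the boundedness of $C_t$. By Theorem 3.3, it remains to show that, almost surely,
$$J_\infty<\infty\ \text{ on }\{I_\infty<\infty\},\qquad\limsup_{T\to\infty}\frac{J_T}{I_T}\le\frac{3\kappa}2\ \text{ on }\{I_\infty=\infty\}.\tag{19}$$

For $r>q_0$, let $\vartheta=\inf\{t:q_t\ge r+\sqrt{I_t}\}$. By (11), $\mathbb P(\vartheta=\infty)\to1$ as $r\to\infty$. So it suffices to prove (19) on $\{\vartheta=\infty\}$ for fixed $r$. For $k\ge0$, set
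$$\sigma_k=\vartheta\wedge\inf\{t:I_t\ge k^2\},\qquad\Delta_k=\int_{\sigma_k}^{\sigma_{k+1}}dJ_t,\qquad\beta_k=\kappa(3k+2+r+m).$$
Up to time $\sigma_{k+1}$ we have $q_t\le r+k+1$. Between $\sigma_k$ and $\sigma_{k+1}$, $I$ increases by at most $2k+1$.

Let $\sigma$ be any stopping time with $\sigma_k\le\sigma\le\sigma_{k+1}$. Apply Lemma 5.1 to $\sigma\wedge T$ and $\sigma_{k+1}\wedge T$, and let $T\to\infty$. This gives
$$\mathbb E\Big[\int_\sigma^{\sigma_{k+1}}dJ_t\,\Big|\,\mathcal Y_\sigma\Big]\le\beta_k.$$
In particular $\mathbb E[\Delta_k|\mathcal Y_{\sigma_k}]\le\beta_k$. Conditioning the inner integral below on $\mathcal Y_t$ also gives
$$\mathbb E\Delta_k^2=2\,\mathbb E\int_{\sigma_k}^{\sigma_{k+1}}\Big(\int_t^{\sigma_{k+1}}dJ_s\Big)dJ_t\le2\beta_k^2.$$
The martingale series $\sum_k(k+1)^{-2}(\Delta_k-\mathbb E[\Delta_k|\mathcal Y_{\sigma_k}])$ is thus bounded in $L^2$, and converges almost surely. Every $J_{\sigma_k}$ is finite, and Kronecker's lemma gives
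$$\limsup_kk^{-2}J_{\sigma_k}\le\lim_kk^{-2}\sum_{j<k}\beta_j=\frac{3\kappa}2.$$

Suppose $\vartheta=\infty$. If $I_\infty<\infty$, then $\sigma_k=\infty$ for some $k$, so $J_\infty<\infty$. If $I_\infty=\infty$, then $k^2\le I_T<(k+1)^2$ implies $J_T/I_T\le k^{-2}J_{\sigma_{k+1}}$. This proves (19). ∎

### 5.2. Constant coefficients and dimension

Let $A$ and $C$ be constant. Write $x=x^u+x^c$, where $x^u$ lies in the spectral subspace of $A$ for eigenvalues with positive real part, and $x^c$ in the complementary spectral subspace. Let $d$ be the dimension of the first subspace and $\mu^u$ the law of $x_0^u$. The lower local dimension of $\mu^u$ is
$$\underline d(z)=\liminf_{r\to0}\frac{\log\mu^u(B(z,r))}{\log r}.$$
We use two standard facts [6, Chapter 10]. First, $\underline d\le d$ holds $\mu^u$-almost everywhere. Second, the essential infimum of $\underline d$ equals the infimum of the Hausdorff dimensions of Borel sets of positive $\mu^u$-measure.

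**Corollary 5.4.** *Let $[A,C]$ be constant and detectable. There are $c_3,c_4>0$ such that, for every square integrable $\mu$, almost surely,*
$$c_3\big(d-\underline d(x_0^u)\big)\le\limsup_{T\to\infty}\frac1T\int_0^T\mathcal W_2^2(\pi_t,\bar\pi_t)\,dt\le c_4\big(d-\underline d(x_0^u)\big).$$
*Hence the time average tends to zero almost surely if and only if $\mu^u$ vanishes on all Borel sets of Hausdorff dimension less than $d$.*

*Proof.* Since $J$ is increasing, we may let $T$ run through the integers. By Theorems 3.3 and 5.2, it suffices to prove the bounds with $\log\rho_T(x_0)$ in place of $J_T$.

By (4), $|x|_T^2$ is comparable to $|x|^2+\int_0^T|e^{tA}x|^2dt$. So there are $0<\alpha<\beta$ and $c$ such that, for $T\ge1$,
$$c^{-1}\big(|x^c|+e^{\alpha T}|x^u|\big)\le|x|_T\le c\big(T^m|x^c|+e^{\beta T}|x^u|\big).\tag{20}$$
If $d=0$, then $\rho_T$ grows at most polynomially and we are done. Otherwise put $h_r(z)=r^{-d}\mu^u(B(z,r))$.

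For a probability measure $\theta$ on $\mathbb R^k$, an open centred ellipsoid $E$ and a Borel function $\varphi\ge0$,
$$\int\frac{\operatorname{vol}(E)\,\varphi(x)}{\theta(x+E)}\,\theta(dx)\le2^k\int\sup_{w+E/2}\varphi\;dw.\tag{21}$$
To see this, write $\operatorname{vol}(E)=2^k\int\mathbf 1_{\{x\in w+E/2\}}dw$, and note that $x\in w+E/2$ implies $w+E/2\subset x+E$. Suppose $E$ and $\varphi$ depend on $T$ and the right side of (21) stays bounded. Then the Borel–Cantelli lemma gives, for $\theta$-almost every $x$ and all large $T$,
$$\varphi(x)\le T^2\,\theta(x+E)/\operatorname{vol}(E).$$

First take $\theta=\mu$, $E=E_T$ and $\varphi(x)=e^{-|x^c|}h_r(x^u)$, with $r=e^{-\alpha T}$. By (20), the supremum in (21) is at most $c'e^{-|w^c|}h_{c'r}(w^u)$, whose integral does not depend on $T$. Also $\mu(x+E_T)/\operatorname{vol}(E_T)$ is at most a constant times $\rho_T(x)$. So, for $\mu$-almost every $x$,
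$$\log\rho_T(x)\ge\log h_{e^{-\alpha T}}(x^u)-O(\log T).$$

Next let $g_T^u$ be the density of $x^u$ under $\mathcal N(0,\Sigma_T)$, and take $\varphi=g_T^u*\mu^u$. By (20), the conditional Gaussian density of $x^c$ given $x^u$ is at most $c'T^{m^2}$. Hence $\rho_T(x)\le c''T^{m^2}\varphi(x^u)$.

Take $\theta=\mu^u$ and $E=B(0,e^{-\beta T})$. The quadratic form of $g_T^u$ is $\min_{x^c}|x|_T^2$, which is at most $c^2$ on $E$. So the supremum in (21) is at most a constant times the convolution of $\mu^u$ with the Gaussian density of doubled covariance. Its integral is bounded, and therefore
$$\log\rho_T(x)\le\log h_{e^{-\beta T}}(x^u)+O(\log T).$$

Finally, $\limsup_TT^{-1}\log h_{e^{-sT}}(z)=s\,(d-\underline d(z))$ for every $s>0$. ∎

**Remark 5.5.** Take $m=n=1$, $A=a>0$, $C=1$, and let $\mu$ be the standard Cantor measure. With $s=\log2/\log3$, the density $\rho_T$ is comparable to $e^{a(1-s)T}$ on the Cantor set. Theorem 3.3 gives
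$$\frac1T\int_0^T|\delta_t|^2dt\to2a(1-s)\quad\text{almost surely}.$$
So merging can fail for an observable system with a bounded, non-atomic initial law.

## 6. Linear filter with system noise

Now let
$$dx_t=A_tx_tdt+F_tdW_t',$$
where $F_t$ is continuous and bounded, and $W'$ is a Brownian motion independent of $(x_0,W)$. The observation is as in (1). Let $\pi_t$ and $\bar\pi_t$ be the filters of this model started from $\mu$ and $\gamma$, and define $\delta_t$, $I_T$ and $J_T$ from them as before. Put
$$\dot S_t=A_tS_t+S_tA_t^\top-S_tC_t^\top C_tS_t+F_tF_t^\top,\quad S_0=0,\qquad\tilde A_t=A_t-S_tC_t^\top C_t.$$

**Theorem 6.1.** *Suppose $[A_t,C_t]$ satisfies Assumption 2.3 and $\mu$ is square integrable. Compute $V$, $\Omega_{ac}$, $\Omega_s$ and $\rho_t$ from the pair $[\tilde A_t,C_t]$. Then the conclusions of Theorems 3.3 and 5.2 hold for the noisy model. The constants $c_1,c_2$ depend on $F$ only through an upper bound for $\sup_t\|F_t\|$. If $\mu$ has a finite moment of order $p\ge2$, then $\mathcal W_p(\pi_t,\bar\pi_t)\to0$ almost surely on $\Omega_{ac}$.*

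*Proof.* We first bound $S$. Let $\hat S$ solve the same Riccati equation with $\hat S_0=\mathbb I$, so that $\hat S_t>0$ and $S_t\le\hat S_t$. Given $z_T$, solve $\dot z=Az+Fv$ with $v=F^\top\hat S^{-1}z$. Differentiation gives
$$\frac d{dt}\,z^\top\hat S^{-1}z=|Cz|^2+|v|^2.$$
By (5), $|z_T|^2\le c\,z_T^\top\hat S_T^{-1}z_T$, and hence $S_T\le c\,\mathbb I$. Since $|\dot z-Az|\le|\dot z-\tilde Az|+\|SC^\top\||Cz|$ for every path $z$, the pair $[\tilde A_t,C_t]$ satisfies Assumption 2.3.

We now condition on the initial state, in the spirit of [1, 11]. Let $\tilde\Phi$ be the fundamental matrix of $\tilde A$, and define
$$d\tilde y_t=dy_t-C_tb_tdt,\qquad db_t=A_tb_tdt+S_tC_t^\top d\tilde y_t,\qquad\tilde y_0=0,\quad b_0=0.$$
The processes $y$ and $\tilde y$ generate the same filtration. By the Kalman–Bucy theorem with known initial state, the law of $x_t$ given $x_0$ and $\mathcal Y_t$ is $\mathcal N(\tilde\Phi_tx_0+b_t,S_t)$. The corresponding innovation $\tilde y_t-\int_0^tC_s\tilde\Phi_sx_0\,ds$ is a standard Brownian motion conditionally on $x_0$, and so is independent of $x_0$.

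Thus $(\tilde\Phi_tx_0,\tilde y_t)$ is a noise free model of the form (1). Convolving its two filters with the same measure $\mathcal N(b_t,S_t)$ gives $\pi_t$ and $\bar\pi_t$. This convolution preserves the difference of the means and does not increase $\mathcal W_p$. All the assertions now follow from Theorems 3.3, 4.1 and 5.2. ∎

## References

[1] V. E. Beneš and I. Karatzas, *Estimation and control for linear, partially observable systems with non-Gaussian initial distribution*, Stochastic Process. Appl., 14 (1983).

[2] D. Blackwell and L. Dubins, *Merging of opinions with increasing information*, Ann. Math. Statist., 33 (1962).

[3] D. L. Burkholder, R. F. Gundy and M. L. Silverstein, *A maximal function characterization of the class $H^p$*, Trans. Amer. Math. Soc., 157 (1971).

[4] J. M. C. Clark, D. L. Ocone and C. Coumarbatch, *Relative entropy and error bounds for filtering of Markov processes*, Math. Control Signals Systems, 12 (1999).

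[5] D. Crisan and M. Ghil, *Asymptotic behavior of the forecast-assimilation process with unstable dynamics*, arXiv:2202.02862.

[6] K. Falconer, *Techniques in Fractal Geometry*, Wiley, 1997.

[7] M. J. González and A. Nicolau, *Multiplicative square functions*, Rev. Mat. Iberoamericana, 20 (2004).

[8] Yu. M. Kabanov, R. S. Liptser and A. N. Shiryaev, *On the question of absolute continuity and singularity of probability measures*, Math. USSR Sbornik, 33 (1977).

[9] J. Lehec, *Representation formula for the entropy and functional inequalities*, Ann. Inst. H. Poincaré Probab. Statist., 49 (2013).

[10] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed., Springer, 2001.

[11] A. M. Makowski, *Filtering formulae for partially observed linear systems with non-Gaussian initial conditions*, Stochastics, 16 (1986).

[12] M. V. H. Nguyen and S. Park, *A PDE approach to quantitative asymptotic stability of the optimal filter in the linear detectable setting*, arXiv:2610.02850.

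[13] B. Ni and Q. Zhang, *Stability of the Kalman filter for continuous time output error systems*, Systems Control Lett., 94 (2016).

[14] D. Ocone and E. Pardoux, *Asymptotic stability of the optimal filter with respect to its initial condition*, SIAM J. Control Optim., 34 (1996).

[15] J. B. Rawlings, T. Quah and M. A. Müller, *On asymptotic stability of the time-varying Kalman filter for unstabilizable linear systems: an optimization perspective*, arXiv:2609.18925.

[16] A. S. Reddy, A. Apte and S. Vadlamani, *Asymptotic properties of linear filter for noise free dynamical system*, arXiv:1901.00307.

[17] W. Rudin, *Functional Analysis*, 2nd ed., McGraw-Hill, 1991.

[18] R. B. Sowers and A. M. Makowski, *On the effects of the initial condition in state estimation for discrete-time linear systems*, Technical Report 92-114, University of Maryland, 1992.

[19] R. van Handel, *Uniform observability of hidden Markov models and filter stability for unstable signals*, Ann. Appl. Probab., 19 (2009), pp. 1172–1199.

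[20] Y. Wu and S. Verdú, *MMSE dimension*, IEEE Trans. Inform. Theory, 57 (2011).
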